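# Sharp Resolution Limits for Efficient Likelihood Estimation in Semi-Parametric Multivariate Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite mixtures whose coordinates are independent given the component. The component densities are unspecified, have bounded ratios, and are linearly independent in three coordinates. Each coordinate of a sample of size $n$ is binned or smoothed, and the likelihood of the resulting data is maximized. Suppose that every bin has probability at least $1/M$, and that in the limit the bins lose no information on the label. The usual semi-parametric argument requires $M=o(n^{1/2})$. We prove that the estimator of the proportions is efficient whenever $M=o(n^{3/4})$, without any smoothness assumption. The exponent is sharp: in an explicit example the bias has exact order $(M/n)^2$. For positive Lipschitz densities on $[0,1]$, a doubly smoothed likelihood is efficient for every bandwidth $n^{-3/4}\ll h\ll1$. A jackknife extends efficiency to $M\le n^{1-\kappa}$ for any fixed $\kappa>0$, whereas uniformly consistent estimation is in general impossible when $M/n\to\infty$.

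**Keywords:** Finite mixture model; Incidental parameters; Jackknife; Semi-parametric efficiency; Smoothed likelihood

## 1 Introduction

Mixtures of product densities allow a population to be clustered without choosing a parametric family for the clusters. The observation $X=(X_1,\dots,X_J)$ has density
$$
g_{\pi,\psi}(x)=\sum_{k=1}^K\pi_k\prod_{j=1}^J\psi_{k,j}(x_j),\tag{1}
$$
with unknown proportions $\pi_k$ and unknown densities $\psi_{k,j}$. Identifiability for $J\ge3$ is due to Hall and Zhou (2003) when $K=2$. Allman, Matias and Rhodes (2009) obtained it for general $K$ under linear independence. Estimators based on multilinear decompositions were developed by Bonhomme, Jochmans and Robin (2016).

Likelihood methods for (1) need a resolution, given by a bandwidth or by a number $M$ of bins. Levine, Hunter and Chauveau (2011) introduced a nonlinearly smoothed likelihood. Du Roy de Chaumaray, Levine and Marbac (2025), the starting point of this work, give rates for its maximizer. Their rate for the proportions is slower than $n^{-1/2}$. They attribute the loss to the densities, whose rate is too slow for the no-bias condition of Murphy and van der Vaart (2000).

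For binned data, Gassiat, Rousseau and Vernet (2018) prove efficiency when the number of bins grows sufficiently slowly, at an unspecified rate. They also prove inconsistency when it grows too fast. Growing bins are used for model selection by Du Roy de Chaumaray and Marbac (2024).

Both lines of work raise the same question: how poorly may the densities be estimated before the proportions are affected? A bin contains about $n/M$ observations, so the classical requirement of a nuisance error $o(n^{-1/4})$ becomes $M=o(n^{1/2})$. This is also the usual threshold for incidental parameters (Neyman and Scott, 1948; Li, Lindsay and Waterman, 2003).

We show that the threshold in model (1) is different. We assume bounded density ratios, linear independence in three coordinates, and a smoothing that is asymptotically sufficient for the label.

* The binned maximum likelihood estimator of $\pi$ is efficient for $M=o(n^{3/4})$. A little more than $n^{1/4}$ observations per bin therefore suffice. For positive Lipschitz densities on $[0,1]$, a kernel version is efficient for $n^{-3/4}\ll h\ll1$ (Theorem 3 and Corollary 1).
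* The exponent $3/4$ cannot be improved in general (Theorem 4).
* A jackknife is efficient up to $M=n^{1-\kappa}$. Uniform consistency can fail for every estimator once $M/n\to\infty$ (Theorem 5).

For bins, our criterion is that of Levine et al. with a histogram kernel. For convolution kernels it differs from theirs, because we smooth after taking the logarithm of the mixture, as in the doubly smoothed likelihood of Seo and Lindsay (2013). We make no claim about their estimator in that case.

The reason for the exponent is that (1) is linear in the densities of each single coordinate. For bins, this cancels the bias of order $M/n$. Within one bin, it is the mechanism behind the small bias of empirical likelihood (Newey and Smith, 2004). The main difficulty is that the bins of different coordinates interact through a sparse random table. We show that the global maximizer is a bounded holomorphic function of this table, on neighborhoods of fixed radius in a suitable norm. This gives a bias expansion to every order. Removing such an expansion by extrapolation is the generalized jackknife (Schucany, Gray and Owen, 1971; Dhaene and Jochmans, 2015). Koltchinskii (2022) studies related bias reduction in high dimension.

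Section 2 gives the assumptions and Section 3 defines the estimator. Sections 4 and 5 treat the densities and the proportions. Section 6 concludes. All proofs are in the appendix.

## 2 The mixture model and its smoothed version

Let $K\ge2$ and $J\ge3$ be fixed. We observe $n$ independent copies $X^{(1)},\dots,X^{(n)}$ of $X$, which follows (1) with parameters $(\pi^\star,\psi^\star)$ and latent label $Z$. The coordinates take values in arbitrary measurable spaces. Put $p_j(x)=(\mathbb P(Z=k\mid X_j=x))_{k\le K}$.

Let $\mathcal K_j(x,y)$ be a Markov kernel from the space of $X_j$ to a finite set $\mathcal U_j$. It may depend on $n$. Given $(X,Z)$, draw $U_j\sim\mathcal K_j(X_j,\cdot)$ independently over $j$. We speak of *partitions* when each $U_j$ is a function of $X_j$.

The law of $U$ on $\mathcal U=\prod_j\mathcal U_j$ is again a mixture of products, with the same proportions:
$$
G=g_{\pi^\star,\bar\psi},\qquad \bar\psi_{k,j}(y)=\mathbb P(U_j=y\mid Z=k).
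$$
Let $\gamma_j>0$ be the law of $U_j$, and set
$$
q_j(x,y)=\frac{\mathcal K_j(x,y)}{\gamma_j(y)},\qquad \bar p_j(y)=\mathbb E[p_j(X_j)\mid U_j=y],\qquad \omega_k(u)=\mathbb P(Z=k\mid U=u).
$$
The following assumptions involve a fixed $\kappa\in(0,1)$.

**Assumption 1.**

1. Every entry of every $p_j(x)$ is at least $\kappa$.
2. For $j=1,2,3$, the smallest eigenvalue of $\Gamma_j=\mathbb E[\bar p_j(U_j)\bar p_j(U_j)^\top]$ is at least $\kappa$.

**Assumption 2.** We have $|\mathcal U_j|\le n^2$ and $q_j\le M$, where $M=M_n\le n^{1-\kappa}$. For every $x$,
$$
\mathbb E\max_{y:\,\mathcal K_j(x,y)>0}q_j(X_j,y)\le1/\kappa .
$$

For partitions the last expectation equals one, and Assumption 2 says that every bin has probability at least $1/M$. Assumption 1.1 amounts to positive proportions and bounded density ratios, as in Gassiat et al. (2018).

The information on the label lost by smoothing is measured by
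$$
\varepsilon_n=\sum_{j}\mathbb E\,|p_j(X_j)-\bar p_j(U_j)| .
$$
For a fixed law of $X$, we have $\varepsilon_n\to0$ along nested partitions that generate the $\sigma$-field. The same holds along interval partitions of $[0,1]$ with vanishing mesh. When $\varepsilon_n\to0$, linear independence of $\psi^\star_{1,j},\dots,\psi^\star_{K,j}$ for $j\le3$ gives Assumption 1.2 for small $\kappa$ and large $n$.

Unless stated otherwise, the law of $X$ may depend on $n$. The results therefore also cover latent class models with large alphabets. Constants $c,C$ depend only on $K,J,\kappa$ and on the order $R$ of an expansion.

## 3 Estimation by maximizing a smoothed log-likelihood

### 3.1 The criterion

Put $\xi_x=\bigotimes_j\mathcal K_j(x_j,\cdot)$ and $\mu_n=n^{-1}\sum_i\xi_{X^{(i)}}$. The estimator $(\hat\pi,\hat\psi)$ is any maximizer of
$$
\sum_{u\in\mathcal U}\mu_n(u)\ln g_{\pi,\psi}(u)\tag{2}
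$$
over all proportions and all probability vectors $\psi_{k,j}$ on $\mathcal U_j$. No other constraint is imposed. The EM algorithm applied to the table $\mu_n$ never decreases (2).

By convexity of the log-sum-exp function,
$$
\sum_u\xi_x(u)\ln g_{\pi,\psi}(u)\ \ge\ \ln\sum_k\pi_k\prod_j\exp\Big(\sum_y\mathcal K_j(x_j,y)\ln\psi_{k,j}(y)\Big).
$$
The right side is the nonlinearly smoothed log-likelihood. Equality holds for partitions.

### 3.2 Local coordinates and information

We add a one-point coordinate $j=0$, with $\gamma_0=q_0=1$. Let $\mathsf E$ be the space of families $v=(v_0,\dots,v_J)$ with $v_j:\mathcal U_j\to\mathbb R^K$. It carries the inner product
$$
\langle v,w\rangle=\sum_{j,y}\gamma_j(y)\,v_j(y)\cdot w_j(y)
$$
and the associated norms $\|\cdot\|_p$.

Write $\pi_k=\pi^\star_k(1+\theta_{0,k})$ and $\psi_{k,j}=\bar\psi_{k,j}(1+\theta_{j,k})$. The normalizations define the subspace
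$$
\Theta=\Big\{\theta\in\mathsf E:\ \sum_k\pi_k^\star\theta_{0,k}=0,\quad \sum_y\bar\psi_{k,j}(y)\theta_{j,k}(y)=0\ \text{ for all }k\text{ and }j\ge1\Big\}.
$$
Let $\Pi$ be the orthogonal projection on $\Theta$. The $JK+1$ constraints are represented by orthogonal bounded vectors whose norms are bounded below. Hence
$$
\|v-\Pi v\|_\infty\le C\|v\|_1.\tag{3}
$$

For a measure $\nu$ on $\mathcal U$, define
$$
\ell(u,\theta)=\ln\sum_k\omega_k(u)\prod_{j=0}^J\big(1+\theta_{j,k}(u_j)\big),\qquad L(\nu,\theta)=\sum_u\nu(u)\ell(u,\theta).
$$
Criterion (2) is $L(\mu_n,\theta)$ up to a constant. Let $S=\Pi\nabla_\theta L$, and let $H=-\Pi\nabla_\theta^2L$ act on $\Theta$.

Since $\sum_uG(u)e^{\ell(u,\theta)}=1$ on $\Theta$, we have $S(G,0)=0$. For the same reason, $\mathcal I=H(G,0)$ satisfies
$$
\langle v,\mathcal Iv\rangle=\mathbb E[(Av)(U)^2],\qquad (Av)(u)=\sum_{j=0}^J\omega(u)\cdot v_j(u_j).
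$$

**Lemma 1.** *Under Assumption 1 the following hold.*

1. *For $j\ge1$, the eigenvalues of $I_j(y)=\mathbb E[\omega(U)\omega(U)^\top\mid U_j=y]$ are at least $c$.*
2. *For $v\in\Theta$, $\langle v,\mathcal Iv\rangle\ge c\|v\|_2^2$.*
3. *If $\sum_u|g_{\pi,\psi}(u)-G(u)|\to0$ along a sequence of parameters, then after relabeling $|\pi-\pi^\star|\to0$ and $\sum_y|\psi_{k,j}(y)-\bar\psi_{k,j}(y)|\to0$ for all $k,j$.*

### 3.3 The local solution as a function of the data

For a complex measure $\nu$ and a function $F$ on $\mathcal U$, put
$$
\nu_{j,y}F=\frac1{\gamma_j(y)}\sum_{u:\,u_j=y}\nu(u)F(u),\qquad \|\nu\|=\max_{j,y}|\nu|_{j,y}1 .
$$
Thus $\|G\|=1$ and $\|\xi_x\|\le M$. When the table is sparse, $\mu_n$ is not close to $G$ in this norm. We therefore work near a whole set of tables.

For scalar families $f=(f_0,\dots,f_J)$, define the averaging operator
$$
(\mathcal A_\mu f)_j(y)=\mu_{j,y}\Big[\sum_{l\ne j}f_l(u_l)\Big].
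$$
Put $\tau=n^{-\kappa/4}$ and $r_0=\lceil1+8/\kappa\rceil$. Let $\mathcal F$ consist of the functions $1$, $\omega_k$ and $\omega_k\omega_l$. Let $\mathcal G$ be the set of probability measures $\mu$ such that
$$
|(\mu-G)_{j,y}F|\le\tau\quad\text{for all }j,\ y\text{ and }F\in\mathcal F,\tag{4}
$$
$$
\|H(\mu,0)-\mathcal I\|_{2\to2}\le C_0\tau,\qquad\|\mathcal A_\mu^{r_0}\|_{2\to\infty}\le C_0,\qquad\|H(\mu,0)^{-1}\|_{\infty\to\infty}\le C_0 .\tag{5}
$$

Fix an integer $R\ge1$. We allow sample sizes $m$ with $n/(2R)\le m\le n$, keeping the same kernels. For $0\le i\le m$, put
$$
\mu_{m,i}=G+\frac1m\sum_{l\le i}(\xi_{X^{(l)}}-G).
$$
This is a probability measure, and $\mu_{m,m}=\mu_m$.

**Lemma 2.** *Under Assumptions 1 and 2, for a suitable constant $C_0$ and large $n$, all the $\mu_{m,i}$ belong to $\mathcal G$ with probability at least $1-\exp(-n^{\kappa/3})$.*

Let $\mathcal G^\delta$ be the set of complex measures at distance less than $\delta$ from $\mathcal G$.

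**Lemma 3.** *Under Assumptions 1 and 2, there are constants $\delta,\delta_1>0$ such that the following holds for large $n$. For each $\mu\in\mathcal G^\delta$, the equation $S(\mu,\theta)=0$ has a unique solution $\theta(\mu)$ in the complexification of $\Theta$ with $\|\theta\|_\infty\le\delta_1$. This solution is holomorphic in $\mu$, and $\|H(\mu,\theta(\mu))^{-1}\|_{\infty\to\infty}\le C$. For $\mu\in\mathcal G$, it is real and*
$$
\|\theta(\mu)\|_\infty\le C\|S(\mu,0)\|_\infty\le C\tau .
$$

## 4 Controlling the estimates of the component densities

The next theorem identifies the global maximizer with the local solution. Its proof first gives closeness on average over the bins. It then reaches every bin through $r_0$ applications of $\mathcal A_{\mu_n}$.

**Theorem 1.** *Under Assumptions 1 and 2, with probability tending to one, the maximizer of (2) is unique up to labels and has coordinates $\theta(\mu_n)$. With this labeling,*
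$$
\max_{k,j,y}\Big|\frac{\hat\psi_{k,j}(y)}{\bar\psi_{k,j}(y)}-1\Big|=O_{\mathbb P}\Big(\sqrt{\frac{M\ln n}{n}}\Big).
$$
*The same holds for samples of size $m\in[n/(2R),n]$.*

We use this labeling from now on.

## 5 Controlling the estimates of the proportions

### 5.1 An expansion to every order

Let the target $T^\star$ be either $\pi_k^\star$ or $\sum_yf(y)\bar\psi_{k,j}(y)$ with $|f|\le1$. Let $\hat T_m$ be its estimator from $m$ observations. By Theorem 1, with probability tending to one,
$$
\hat T_m-T^\star=T(\mu_m),\qquad T(\mu)=\langle a,\theta(\mu)\rangle,
$$
for some $a\in\Theta$ with $\|a\|_\infty\le C$. Define
$$
v=\mathcal I^{-1}a,\qquad\varphi_n(X)=\mathbb E[(Av)(U)\mid X].
$$
Since $G\in\mathcal G$, both $v$ and the centered function $\varphi_n$ are bounded by $C$.

For a holomorphic function $F$ of a measure and $s\ge2$, let
$$
\mathcal L_sF(\mu)=\frac1{s!}\,\mathbb E\,D^sF(\mu)[\xi_X-G,\dots,\xi_X-G].
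$$
Cauchy's inequality bounds this by a multiple of $M^s$. The next lemma gains a factor $M$.

**Lemma 4.** *Under Assumption 2, if $F$ is holomorphic with $|F|\le1$ on $\mathcal G^{2r}$, then $|\mathcal L_sF|\le(C/r)^sM^{s-1}$ on $\mathcal G^{r}$.*

The leading bias is $b_1/m$, where $b_1=\mathcal L_2T(G)$. Lemma 4 gives $b_1=O(M)$, which leads to the classical threshold. The structure of (1) gives more.

**Lemma 5.** *Under Assumptions 1 and 2, $|b_1|\le C$ for partitions, and $|b_1|\le C(1+M\varepsilon_n)$ in general.*

**Theorem 2.** *Under Assumptions 1 and 2, for $n/(2R)\le m\le n$,*
$$
\hat T_m-T^\star=\frac1m\sum_{i=1}^m\varphi_n(X^{(i)})+\sum_{t=1}^{R-1}\frac{b_t}{m^t}+O\big((M/n)^R\big)+o_{\mathbb P}(n^{-1/2}).
$$
*The numbers $b_t$ depend only on the target, the kernels and the law of $(X,Z)$. They satisfy $|b_t|\le CM^t$, and $b_1$ is the quantity bounded in Lemma 5.*

### 5.2 Efficiency and its limit

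For a fixed law of $X$, let $\varphi$ be the efficient influence function for $\pi$ in the original, unsmoothed model (1). We call an estimator $\tilde\pi$ *efficient* if
$$
\tilde\pi-\pi^\star=\frac1n\sum_{i=1}^n\varphi(X^{(i)})+o_{\mathbb P}(n^{-1/2}).
$$
Such an estimator is regular, and it is asymptotically normal with the optimal covariance $\mathbb E[\varphi\varphi^\top]$ (van der Vaart, 1998, Lemma 25.23).

**Theorem 3.** *Let the law of $X$ be fixed, let Assumptions 1 and 2 hold, and let $\varepsilon_n\to0$. Suppose that the kernels are partitions, or that $M\varepsilon_n=o(n^{1/2})$. If $M=o(n^{3/4})$, then $\hat\pi$ is efficient.*

**Corollary 1.** *Let the $\psi^\star_{k,j}$ be positive Lipschitz densities on $[0,1]$, linearly independent for $j\le3$, and let all $\pi_k^\star>0$. Let $\mathsf K$ be a symmetric Lipschitz density supported on $[-1,1]$. Take $\mathcal U_j=\{1/n,\dots,1\}$ and $\mathcal K_j(x,y)\propto\mathsf K((x-y)/h)$. Then $\hat\pi$ is efficient whenever $h\to0$ and $n^{3/4}h\to\infty$.*

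*If moreover the densities are $C^2$ and $h\asymp(\ln n/n)^{1/5}$, the same fit satisfies*
$$
\max_{y\in\mathcal U_j\cap[2h,1-2h]}|n\hat\psi_{k,j}(y)-\psi^\star_{k,j}(y)|=O_{\mathbb P}\big((\ln n/n)^{2/5}\big).
$$

One bandwidth therefore serves both the proportions and the densities, without undersmoothing.

To show that the exponent is sharp, take $K=2$, $J=3$ and $\pi^\star=(1/2,1/2)$. All densities are constant on each half of $[0,1]$.

* The variable $X_1$ is uniform, and $\mathbb P(Z=1\mid X_1)$ equals $1/2+\eta$ on one half and $1/2-\eta$ on the other.
* For $j=2,3$, the upper half has probability $3/4$ in component 1 and $1/2$ in component 2.
* The first coordinate is cut into an even number $M$ of equal bins. The other two are cut into halves.

No information on the label is lost, so $\varepsilon_n=0$.

**Theorem 4.** *For every sufficiently small fixed $\eta>0$, there is $b\ne0$ such that in this example, if $M\to\infty$ and $M\le n^{1-\kappa}$,*
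$$
\hat\pi_1-\pi_1^\star=\frac1n\sum_{i=1}^n\varphi_1(X^{(i)})+(b+o(1))\Big(\frac Mn\Big)^2+o_{\mathbb P}(n^{-1/2}).
$$
*Here $\varphi_1$ is the first entry of $\varphi$. In this range, $\hat\pi$ is efficient if and only if $M=o(n^{3/4})$. It is $\sqrt n$-consistent if and only if $M=O(n^{3/4})$.*

### 5.3 Extension to finer resolutions

Choose an integer $R>1/(2\kappa)$. For $l=1,\dots,R$, let $\bar\pi^{(l)}$ be the average of the estimators computed on $l$ disjoint subsamples of size $m_l=\lfloor n/l\rfloor$. Each fit is labeled so that its densities are closest in $\ell^1$ to those of the full-sample fit. Put
$$
\hat\pi^{\rm jack}=\sum_{l=1}^Rc_l\,\bar\pi^{(l)},\qquad c_l=\prod_{l'\ne l}\frac{m_l}{m_l-m_{l'}} .
$$

**Theorem 5.**

1. *Under Assumptions 1 and 2, $\hat\pi^{\rm jack}-\pi^\star=O_{\mathbb P}(n^{-1/2})$, uniformly over the laws satisfying them. If the law of $X$ is fixed and $\varepsilon_n\to0$, then $\hat\pi^{\rm jack}$ is efficient.*
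2. *Let $K=2$ and $J=3$. Let each $X_j=U_j$ be uniform on $\{1,\dots,M\}$, with $M$ even and $M/n\to\infty$. For $\kappa$ small enough, no estimator of $\min_k\pi_k^\star$ is consistent uniformly over the laws satisfying Assumption 1.*

## 6 Conclusion

For mixtures of products with bounded density ratios, the binned likelihood keeps its first-order behavior with $o(n^{3/4})$ bins per coordinate, and in general not with more. Between this threshold and $n^{1-\kappa}$, the only first-order effect on the proportions is a deterministic bias, which a jackknife removes.

Three questions are left open. Our results concern the global maximizer, and we do not show that EM finds it. The lower bound on the posterior probabilities is used throughout, and it excludes Gaussian components on the whole line. Finally, Lemma 5 uses linearity in the densities of one coordinate. The nonlinear smoother with a convolution kernel lacks this property, so its threshold may be different.

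## Appendix A. Information and the local solution

Write $\gamma=\bigotimes_j\gamma_j$. By Assumption 1.1, the quantities $\pi_k^\star$, $\omega_k$, $\bar\psi_{k,j}/\gamma_j$ and $G/\gamma$ all lie in $[c,C]$.

**Proof of Lemma 1.** For $j\le3$, define $e_j=\operatorname{diag}(\pi^\star)\Gamma_j^{-1}\bar p_j$, with entries $e_{k,j}$. These functions are bounded and satisfy
$$
\mathbb E[e_{k,j}(U_j)\mid Z=l]=\mathbf 1_{k=l}.
$$
Since $\Gamma_j\mathbf 1=\pi^\star$, they also satisfy $\sum_ke_{k,j}=1$. Given $j\ge1$, choose distinct $j',j''\in\{1,2,3\}\setminus\{j\}$.

*Part 1.* For $w\in\mathbb R^K$,
$$
\mathbb E[(w\cdot\omega(U))\,e_{k,j'}(U_{j'})\mid U_j=y]=w_k\,\mathbb P(Z=k\mid U_j=y).
$$
The Cauchy–Schwarz inequality gives $w_k^2\le Cw^\top I_j(y)w$.

*Part 2.* Let $F=v_{j,k}(U_j)e_{k,j'}(U_{j'})e_{k,j''}(U_{j''})$. Then
$$
\mathbb E[F\,Av]=\sum_{i,l}\pi_l^\star\,\mathbb E[Fv_{i,l}(U_i)\mid Z=l]=\pi_k^\star\,\mathbb E[v_{j,k}(U_j)^2\mid Z=k].
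$$
Indeed, for $l\ne k$ at least one of the two factors $e$ is independent of the rest and centered. For $l=k$ and $i\ne j$, the same is true of $v_{j,k}$.

Hence $\|v_j\|_2^2\le C\,\mathbb E(Av)^2$ for $j\ge1$. It follows that $\mathbb E(\omega\cdot v_0)^2\le C\,\mathbb E(Av)^2$, and Part 1 then bounds $v_0$.

*Part 3.* The vectors $\beta_{k,j}=\sum_y\psi_{k,j}(y)e_j(y)$ are bounded, and their entries sum to one. With $\mathbf e_k$ the standard basis,
$$
\sum_k\pi_k\,\beta_{k,1}\otimes\beta_{k,2}\otimes\beta_{k,3}-\sum_k\pi_k^\star\,\mathbf e_k^{\otimes3}\to0 .
$$
A diagonal $K\times K\times K$ array with nonzero diagonal has a unique decomposition into $K$ rank-one terms, up to order (Kruskal, 1977). By compactness, after relabeling, $\pi-\pi^\star\to0$ and $\beta_{k,j}\to\mathbf e_k$.

Now multiply $g_{\pi,\psi}-G$ by $e_{k,j'}e_{k,j''}$ and sum over all coordinates except $j$. This gives $\pi_k\psi_{k,j}-\pi_k^\star\bar\psi_{k,j}\to0$ in $\ell^1$. ∎

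**Proof of Lemma 2.** Write $\mu=\mu_{m,i}$.

*Concentration.* For $F\in\mathcal F$, the variable $(\xi_X)_{j,y}F$ is at most $q_j(X_j,y)\le M$, and its second moment is at most $M$. By Bernstein's inequality, each inequality in (4) fails with probability at most $2\exp(-cm\tau^2/M)$.

For $j\ne l$, define $B_\nu:L^2(\gamma_l)\to L^2(\gamma_j)$ by $B_\nu f(y)=\nu_{j,y}[F(u)f(u_l)]$. Then
$$
|B_{\xi_x}f(y)|\le q_j(x_j,y)\sum_{y'}\mathcal K_l(x_l,y')|f(y')| ,
$$
and therefore
$$
\|B_{\xi_x}f\|_2^2\le M\sum_{y'}\mathcal K_l(x_l,y')f(y')^2 .
$$
So $\|B_{\xi_x}\|_{2\to2}\le M$ and $\|\mathbb EB_{\xi_X}^*B_{\xi_X}\|_{2\to2}\le M$. The same holds for the adjoint. The rectangular matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
$$
\mathbb P\big(\|B_\mu-B_G\|_{2\to2}>\tau\big)\le2n^2\exp(-cm\tau^2/M).
$$
Since $m\tau^2/M\ge cn^{\kappa/2}$, all these events can be excluded together with the stated probability. We now deduce (5).

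*First bound.* The $j$th diagonal block of $-\nabla^2L(\mu,0)$ is multiplication by $\mu_{j,y}[\omega\omega^\top]$. The other blocks are made of operators $B_\mu$ with $F=\omega_k\omega_{k'}-\mathbf 1_{k=k'}\omega_k$. The first bound in (5) follows.

*Second bound.* Let $\mathcal N=\mathcal A_\mu-\mathcal A_G$. The operators $\mathcal A_\mu$ and $\mathcal N$ are bounded on $L^2$ and on $L^\infty$. The two-dimensional marginals of $G$ and $\mu$ have densities at most $C$ and $M^2$ with respect to those of $\gamma$. Hence
$$
\|\mathcal A_G\|_{2\to\infty}\le C,\qquad\|\mathcal N\|_{2\to\infty}\le CM^2,\qquad\|\mathcal N\|_{2\to2}\le C\tau .
$$
The identity
$$
\mathcal A_\mu^{r_0}=\mathcal N^{r_0}+\sum_{s<r_0}\mathcal N^s\mathcal A_G\,\mathcal A_\mu^{r_0-1-s}
$$
gives $\|\mathcal A_\mu^{r_0}\|_{2\to\infty}\le C+CM^2\tau^{r_0-1}\le C$.

*Third bound.* Let $H(\mu,0)z=w$ with $z,w\in\Theta$. Lemma 1.2 and the first bound give $\|z\|_2\le C\|w\|_\infty$. By (3), it follows that $\|\nabla^2L(\mu,0)z\|_\infty\le C\|w\|_\infty$.

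The diagonal blocks have bounded inverses, by (4) and Lemma 1.1. The other blocks are dominated by $C\mathcal A_\mu$. Thus, pointwise,
$$
|z|\le C\|w\|_\infty+C\mathcal A_\mu|z| .
$$
Iterating $r_0$ times gives $\|z\|_\infty\le C\|w\|_\infty+C\|z\|_2\le C\|w\|_\infty$. ∎

**Proof of Lemma 3.** For complex $\theta$ in a small fixed ball of $\|\cdot\|_\infty$, the argument of the logarithm in $\ell$ stays within $1/2$ of one. There, $\ell(u,\cdot)$ is a holomorphic function of $K(J+1)$ variables with bounded derivatives. Together with (3), this gives, for $p=\infty$,
$$
\begin{gathered}
\|S(\nu,\theta)\|_\infty+\|H(\nu,\theta)\|_{p\to p}\le C\|\nu\|,\\
\|H(\nu,\theta)-H(\nu,0)\|_{p\to p}\le C\|\nu\|\,\|\theta\|_\infty .
\end{gathered}\tag{6}
$$
Symmetry of the Hessian and Schur's test give (6) for $p=2$.

Let $\mu\in\mathcal G$ and $\|\nu\|<\delta$. On the ball of radius $\delta_1$, consider the map
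$$
\theta\mapsto\theta+H(\mu,0)^{-1}S(\mu+\nu,\theta).
$$
Its derivative has norm at most $C(\delta+\delta_1)$, and it moves $0$ by at most $C(\tau+\delta)$. Choose $\delta_1$ small, then $\delta$ smaller. The map is then a $\tfrac12$-contraction of the ball.

Its fixed point is the unique root in the ball, so it depends only on $\mu+\nu$. It is holomorphic, as a uniform limit of holomorphic iterates. The remaining bounds follow from the contraction property and a Neumann series. ∎

## Appendix B. Control of the estimators of the densities

**Proof of Theorem 1.** We take $m=n$; the general case is identical. We work on the event $\mu_n\in\mathcal G$. All bounds hold simultaneously for all maximizers.

*Step 1: product functions.* We have
$$
\mathbb E\sup_{|f_j|\le1}\Big|\sum_u(\mu_n-G)(u)\prod_jf_j(u_j)\Big|\le C\sqrt{M/n}.\tag{7}
$$
Indeed, this is the empirical process of the functions $\prod_j(\mathcal K_jf_j)(x_j)$. By polarization, a product of $J$ numbers is a fixed linear combination of $J$th powers of their signed sums. Symmetrization and contraction (Boucheron et al., 2013, Chapter 11) reduce (7) to the following bound, where the $\sigma_i$ are independent signs:
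$$
\sum_y\mathbb E\Big|\frac1n\sum_i\sigma_i\mathcal K_j(X_j^{(i)},y)\Big|\le\sum_y\gamma_j(y)\sqrt{M/n}.
$$

*Step 2: consistency on average.* Write $\hat g=g_{\hat\pi,\hat\psi}$ and $f_{k,j}=\hat\psi_{k,j}/\gamma_j$. For fixed $\Lambda>1$, put
$$
V(u)=\Lambda^{-1}+\sum_k\hat\pi_k\prod_j\min\{f_{k,j}(u_j),\Lambda\}.
$$
Then $\ln(\hat g/\gamma)\le\ln V+\sum_{k,j}f_{k,j}/\Lambda$. The last sum has $\mu_n$-integral at most $2JK/\Lambda$, because $\|\mu_n\|\le2$.

On the range of $V$, the logarithm is a uniform limit of polynomials. So (7) gives $\sum(\mu_n-G)\ln V=o_{\mathbb P}(1)$. The same holds for the bounded deterministic function $\ln(G/\gamma)$.

We now use optimality, the inequality $\ln x\le2(\sqrt x-1)$, and $V\le\hat g/\gamma+1/\Lambda$. They give
$$
0\le\sum\mu_n\ln\frac{\hat g}G\le2\Big(\sum\sqrt{G\hat g}-1\Big)+\frac2{\sqrt\Lambda}+\frac{2JK}\Lambda+o_{\mathbb P}(1).
$$
Since $\Lambda$ is arbitrary, $\sum|\hat g-G|=o_{\mathbb P}(1)$.

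Relabel as in Lemma 1.3. Put $d_0=0$ and
$$
d_j(y)=\min\Big\{1,\ \max_k\Big|\frac{\hat\psi_{k,j}(y)}{\bar\psi_{k,j}(y)}-1\Big|\Big\}.
$$
Then $\|d\|_2$ and $\zeta_n=\tau+|\hat\pi-\pi^\star|$ are both $o_{\mathbb P}(1)$.

*Step 3: one bin.* Fix $j\ge1$. Because (2) is homogeneous up to an additive constant, the array $\alpha_k(y)=\hat\pi_k\hat\psi_{k,j}(y)$ maximizes
$$
\sum_u\mu_n(u)\ln\sum_k\alpha_k(u_j)\prod_{l\ne j}\hat\psi_{k,l}(u_l)-\sum_{k,y}\alpha_k(y)
$$
over all nonnegative arrays. Hence
$$
\sum_{u:\,u_j=y}\mu_n(u)\frac{\prod_{l\ne j}\hat\psi_{k,l}(u_l)}{\hat g(u)}\le1,\qquad\text{with equality if }\alpha_k(y)>0.\tag{8}
$$
Fix $y$ and put $z_k=\alpha_k(y)/(\pi_k^\star\bar\psi_{k,j}(y))$. Multiplying (8) by $\alpha_k(y)$ and summing over $k$ gives
$$
z\cdot\bar p_j(y)=(\mu_n)_{j,y}1=1+O(\tau).
$$
In particular $0\le z_k\le2/\kappa$. Multiplying (8) instead by $\pi_k^\star\bar\psi_{k,j}(y)$ gives
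$$
(\mu_n)_{j,y}\Big[\frac{\sum_k\omega_k\lambda_k}{\sum_k\omega_k\lambda_kz_k}\Big]\le1,\qquad\lambda_k(u)=\prod_{l\ne j}\frac{\hat\psi_{k,l}(u_l)}{\bar\psi_{k,l}(u_l)}.\tag{9}
$$

The polynomial $P(x)=2-x+\frac\kappa2(x-1)^2$ is at most $1/x$ on $(0,2/\kappa]$. Let $\Delta(u)=\sum_{l\ne j}d_l(u_l)$. The ratio in (9) is at least $P(z\cdot\omega)-C\Delta$. For small $\Delta$, this holds because $\lambda_k=1+O(\Delta)$. Otherwise it holds because the ratio is nonnegative and $P$ is bounded.

Inserting this bound in (9) and using (4), we obtain
$$
1\ge2-z\cdot\bar p_j(y)+\tfrac\kappa2(z-\mathbf 1)^\top I_j(y)(z-\mathbf 1)-C\tau-C(\mathcal A_{\mu_n}d)_j(y).
$$
By Lemma 1.1, it follows that $d^2\le C(\zeta_n+\mathcal A_{\mu_n}d)$ pointwise.

*Step 4: all bins.* The operator $\mathcal A_{\mu_n}$ is positive with bounded row sums. Jensen's inequality and induction therefore give
$$
d^{\,2^s}\le C(\zeta_n+\mathcal A_{\mu_n}^sd),\qquad s\le r_0 .
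$$
Taking $s=r_0$ and using (5), we get $\|d\|_\infty=o_{\mathbb P}(1)$.

Every maximizer is thus an interior stationary point in the ball of Lemma 3, so it equals $\theta(\mu_n)$. Finally, Bernstein's inequality and a union bound give $\|S(\mu_n,0)\|_\infty=O_{\mathbb P}(\sqrt{M\ln n/n})$. ∎

## Appendix C. Control of the estimators of the proportions

**Proof of Lemma 4.** We use averaging over roots of unity, as in Aron and Globevnik (1989). Fix $\mu\in\mathcal G^r$, and let $P_s$ be the Taylor term of degree $s$ of $F$ at $\mu$. Cauchy's inequality gives $|P_s(\nu)|\le(\|\nu\|/r)^s$.

Draw $\lceil M\rceil$ independent copies of $X$. Put $\nu_i=\xi_{X^{(i)}}-G$ and
$$
W_i=\sum_{j\ge1}\sum_{l\ne i}\ \max_{y:\,\mathcal K_j(X_j^{(i)},y)>0}q_j(X_j^{(l)},y).
$$
Keep the index $i$ if $W_i\le2J\lceil M\rceil/\kappa$. By Assumption 2 and Markov's inequality, $i$ is kept with probability at least $1/2$ given $X^{(i)}$.

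For every $j$ and $y$, the sum of $q_j(X_j^{(i)},y)$ over the kept indices is at most $CM$. Hence $\|\sum_{\rm kept}z_i\nu_i\|\le CM$ whenever all $|z_i|=1$.

Choose the $z_i$ so that $P_s(z_i\nu_i)=|P_s(\nu_i)|$. Multiply each by an independent uniform $s$th root of unity, and average $P_s(\sum_{\rm kept}z_i\nu_i)$. All mixed terms vanish, so
$$
\sum_{\rm kept}|P_s(\nu_i)|\le(CM/r)^s .
$$
Taking expectations gives $\frac M2\,\mathbb E|P_s(\nu_1)|\le(CM/r)^s$. ∎

**Proof of Lemma 5.** Derivatives of $L$ and $\ell$ are taken in $\theta$, at $\theta=0$ unless stated otherwise. Put $z=\mathcal I^{-1}S(\xi_X,0)$, which has mean zero.

Differentiate the identity $DL(\mu,\theta(\mu))[v]=0$ twice at $G$, in the direction $\xi_X-G$, and take expectations. This gives
$$
2b_1=\mathbb E\big\{2D^2L(\xi_X)[v,z]+D^3L(G)[v,z,z]\big\}.\tag{10}
$$

*Reduction to one coordinate.* By (3), (5) and duality, $\mathcal I^{-1}\Pi$ is bounded on $L^1$. Hence $\|z\|_1\le C$. By (3) again, $-\nabla^2L(G)z-\nabla L(\xi_X)$ is bounded in supremum norm. The off-diagonal blocks of $\nabla^2L(G)$ map $L^1$ boundedly into $L^\infty$, since $G\le C\gamma$.

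It follows that $z=\sum_{j\ge1}z^j+z'$, where $\|z'\|_\infty\le C$ and $z^j$ is supported on coordinate $j$, with
$$
z^j(y)=q_j(X_j,y)\,I_j(y)^{-1}\,\mathbb E[\omega(y,U_{-j})\mid X].
$$
Here $U_{-j}$ denotes the coordinates other than $j$. We have $\|z^j\|_1\le C$.

The terms of (10) containing $z'$ are $O(1)$. So are the terms $D^3L(G)[v,z^j,z^l]$ with $j\ne l$, because $G\le C\gamma$. Thus
$$
2b_1=O(1)+\sum_{j\ge1}\mathbb E\big\{2D^2L(\xi_X)[v,z^j]+D^3L(G)[v,z^j,z^j]\big\}.\tag{11}
$$

*The cancellation.* Let $w$ be supported on coordinate $j$. Since $e^\ell$ is affine in $\theta_j$, the identity $D^2\ell[w,w]=-(D\ell[w])^2$ holds at every $\theta$. Differentiating it in the direction $v$ gives
$$
D^3\ell[v,w,w]=-2\,D\ell[w]\,D^2\ell[v,w].
$$
At $\theta=0$ we have $D\ell[w]=\omega(u)\cdot w(u_j)$. Likewise $D^2\ell[v,w]=t(u)\cdot w(u_j)$ for a bounded vector function $t$.

Let $\rho$ be the residual of the regression of $t$ on $\omega$ given $U_j$:
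$$
\rho(u)=t(u)-\mathbb E[t\,\omega^\top\mid U_j=u_j]\,I_j(u_j)^{-1}\omega(u).
$$
It is bounded, and $\mathbb E[\omega\rho^\top\mid U_j]=0$. Let $U'$ be a copy of $U$ that is independent of it given $X$. Substituting $z^j$ shows that the $j$th term of (11) equals
$$
2\,\mathbb E\big[q_j(X_j,U_j)\,\rho(U)^\top I_j(U_j)^{-1}\,\omega(U_j,U'_{-j})\big].\tag{12}
$$
For partitions, $U'=U$ and $q_j(X_j,U_j)=1/\gamma_j(U_j)$. Conditioning on $U_j$ shows that (12) is zero.

In general, $\omega_k(u)$ is proportional to $(\pi_k^\star)^{1-J}\prod_l(\bar p_l(u_l))_k$. So $\omega$ is a Lipschitz function of the $\bar p_l(u_l)$, and replacing $U'$ by $U$ changes (12) by at most $CM\varepsilon_n$.

The conditional laws of $U_{-j}$ given $(X_j,U_j)$ and given $U_j$ differ in total variation by at most $C|p_j(X_j)-\bar p_j(U_j)|$. Under the second law, $\rho^\top I_j^{-1}\omega$ has mean zero. Hence (12) is $O(M\varepsilon_n)$. ∎

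**Proof of Theorem 2.** For a function $F$ on $\mathcal G$, let $\bar F$ be its extension by zero. By Theorem 1, it suffices to study $\bar T(\mu_m)$.

*Fluctuations.* Implicit differentiation gives
$$
DT(\mu)[\nu]=D_\theta L(\nu,\theta(\mu))[v_\mu],\qquad v_\mu=H(\mu,\theta(\mu))^{-1}a .
$$
By Lemma 3, $\|v_\mu\|_\infty\le C$. Hence $\mu\mapsto DT(\mu)[\xi_x-G]$ is holomorphic and bounded by $C$ on $\mathcal G^\delta$, uniformly in $x$. For $\mu\in\mathcal G$, Cauchy's inequality then gives
$$
T\big(\mu+(\xi_x-G)/m\big)-T(\mu)=\frac1m\big\{DT(\mu)[\xi_x-G]+O(M/m)\big\}.
$$
By (5), (6) and Lemma 1.2, we also have $\|v_\mu-v\|_2\le C\tau$. Therefore
$$
\mathbb E\big(DT(\mu)[\xi_X-G]-\varphi_n(X)\big)^2\le C\tau^2 .
$$
The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and Lemma 2 now give
$$
\operatorname{Var}\Big(\bar T(\mu_m)-\frac1m\sum_i\varphi_n(X^{(i)})\Big)\le m\,\mathbb E\Big(\bar T(\mu_{m,m})-\bar T(\mu_{m,m-1})-\frac{\varphi_n(X^{(m)})}m\Big)^2\le\frac{C\tau^2}m .
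$$
This is $o(1/n)$.

*Mean.* Put $E_i(F)=\mathbb E\bar F(\mu_{m,i})$. Let $F$ be holomorphic and bounded by one on $\mathcal G^r$, for a fixed $r>0$.

Expand $F$ in its Taylor series at $\mu_{m,i}$ and average over $X^{(i+1)}$. The series converges because the increment has norm at most $2M/m$. Its linear term has mean zero. Lemmas 2 and 4 give
$$
E_{i+1}(F)-E_i(F)=\sum_{s=2}^{R}m^{-s}E_i(\mathcal L_sF)+O(M^R/m^{R+1}).\tag{13}
$$

For a possibly empty list $\mathbf s=(s_1,\dots,s_p)$ of integers at least two, put $w(\mathbf s)=\sum_l(s_l-1)$. We claim that, for every $R\ge0$ and every fixed $r>0$, uniformly in $i\le m$,
$$
E_i(F)=\sum_{w(\mathbf s)<R}\binom ip\,m^{-w(\mathbf s)-p}\,\mathcal L_{s_p}\cdots\mathcal L_{s_1}F(G)+O\big((M/m)^R\big).\tag{14}
$$
For $R=0$, this says that $F$ is bounded. For the induction step, sum (13) over the indices below $i$. Then apply the claim of order $R-s+1$ to $\mathcal L_sF/M^{s-1}$, which is bounded on $\mathcal G^{r/2}$ by Lemma 4. The identity $\sum_{i'<i}\binom{i'}p=\binom i{p+1}$ gives (14).

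Take $F=T$ and $i=m$, and recall that $T(G)=0$. The factor $\binom mp m^{-w-p}$ is a polynomial in $1/m$ whose lowest power is $w$. It multiplies a number of order at most $M^w$, by Lemma 4.

Collecting the powers $m^{-t}$ with $t<R$ defines the $b_t$. They satisfy $|b_t|\le CM^t$ and $b_1=\mathcal L_2T(G)$. Higher powers are absorbed in the remainder. The $b_t$ involve only the law of $\xi_X$ and the derivatives of $T$ at $G$, so they do not otherwise depend on $m$ or $n$. ∎

**Proof of Theorem 3.** Take the target $\pi_k^\star$ and $R=2$. By Lemma 5, the deterministic terms in Theorem 2 are $o(n^{-1/2})$. It remains to show that $\varphi_n$ tends in $L^2$ to the $k$th entry of $\varphi$.

The tangent space of model (1) is the closure of the set of scores
$$
A^Xw=\mathbb E\Big[w_{0,Z}+\sum_{j\ge1}w_{j,Z}(X_j)\,\Big|\,X\Big],
$$
where $w$ is bounded, $\mathbb Ew_{0,Z}=0$ and $\mathbb E[w_{j,Z}(X_j)\mid Z]=0$. The derivative of $\pi_k$ along such a score is $\pi_k^\star w_{0,k}$.

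Let $F=(Av)(U)$. The equation $\mathcal Iv=a$ says that $\mathbb E[Fw_{0,Z}]=\pi_k^\star w_{0,k}$ for centered $w_0$, and that $\mathbb E[F\mid Z,U_j]=\mathbb E[F\mid Z]$ for each $j$.

Given $(Z,U_j)$, the vector $U_{-j}$ is independent of $X_j$. Thus we also have $\mathbb E[F\mid Z,X_j]=\mathbb E[F\mid Z]$. Since $\mathbb E[F\mid X,Z]=\varphi_n(X)$, we obtain
$$
\mathbb E[\varphi_nA^Xw]=\pi_k^\star w_{0,k}\quad\text{for every }w .
$$
So $\varphi_n$ is a gradient of $\pi_k$ in the original model. Its projection on the tangent space is therefore the efficient influence function.

Finally, $\tilde v_j=\mathcal K_jv_j$ is an admissible $w$. The posterior given $X$ is the same Lipschitz function of the $p_j(X_j)$ as $\omega$ is of the $\bar p_j(U_j)$. Since $v$ is bounded,
$$
\mathbb E(\varphi_n-A^X\tilde v)^2\le C\varepsilon_n .
$$
The distance from $\varphi_n$ to its projection is therefore at most $C\sqrt{\varepsilon_n}$. ∎

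**Proof of Corollary 1.** The normalizing sum of the kernel has order $nh$, and $\gamma_j(y)\asymp1/n$. Hence $q_j(x,y)\le Ch^{-1}\mathbf 1_{|x-y|\le h}$, and Assumption 2 holds with $M\asymp1/h$. The $p_j$ are Lipschitz, so $\varepsilon_n=O(h)$ and $M\varepsilon_n=O(1)$. Theorem 3 applies.

For $x\in[h,1-h]$, the normalizing sum is $nh+O(1)$. For $C^2$ densities, this gives
$$
n\bar\psi_{k,j}(y)=\psi_{k,j}^\star(y)+O\big(h^2+(nh)^{-1}\big)\quad\text{on }[2h,1-2h].
$$
Theorem 1 completes the proof. ∎

## Appendix D. Sharpness and finer resolutions

**Proof of Theorem 4.** Since $\varepsilon_n=0$, the proof of Theorem 3 shows that $\varphi_n$ is the efficient influence function. By Theorem 2 with $R=3$ and Lemma 5, it suffices to prove that $b_2/M^2$ has a nonzero limit.

For a given $M$, the number $b_2$ does not depend on the sample size. We may therefore compute it with $n=\lfloor M^{5/4}\rfloor$, decreasing $\kappa$ if necessary. Put $N=n/M$, so that $n^{-1/2}=o(N^{-2})$. Theorem 2 gives
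$$
N^2(\hat\pi_1-1/2)=b_2/M^2+o_{\mathbb P}(1).\tag{15}
$$

*Step 1: the likelihood equations.* For $j=2,3$, let $\alpha_{k,j}$ be the probability of the upper half in component $k$. Let $Q_k$ be the corresponding product law on $\{0,1\}^2$, and put $Q^{(p)}=pQ_1+(1-p)Q_2$.

Suppose that bin $y$ of the first coordinate contains $n_y$ observations. Let $f_y$ be the empirical law of $(U_2,U_3)$ in that bin, and let $\hat p_y$ be its fitted posterior probability of component 1. Put $r_y=f_y/\hat Q^{(\hat p_y)}-1\in\mathbb R^4$ and
$$
V_1=\sum_yn_y\hat p_y\,r_y,\qquad V_2=\sum_yn_y(1-\hat p_y)\,r_y .
$$
By Theorem 1, the maximizer is interior with probability tending to one.

Stationarity in $\hat p_y$ makes each $r_y$ orthogonal to $\hat Q_1$ and $\hat Q_2$. Stationarity in $\alpha$ makes $V_k$ orthogonal to the two partial derivatives of $\hat Q_k$. These four vectors span $\mathbb R^4$, since $\hat\alpha_{1,j}\ne\hat\alpha_{2,j}$. Hence $V_1=V_2=0$.

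This has two consequences. First,
$$
\sum_yn_y\big(f_y-\hat Q^{(\hat p_y)}\big)=\hat Q_1V_1+\hat Q_2V_2=0,
$$
with entrywise products. So the fitted law of $(U_2,U_3)$ is its empirical law. Second, $\Psi(\hat\alpha)=0$, where
$$
\Psi(\alpha)=\sum_y\frac{n_y}n\chi(f_y,\alpha),\qquad\chi(f,\alpha)=\Big(\tilde p-\frac12\Big)\Big(\frac{f(1,1)}{Q^{(\tilde p)}(1,1)}-1\Big).
$$
Here $\tilde p=\tilde p(f,\alpha)$ maximizes $\sum f\ln Q^{(p)}$. The function $\chi$ is smooth near the true values, and we extend it to a bounded smooth function.

*Step 2: linearization.* Put $\hat d_j=\hat\alpha_{1,j}-\hat\alpha_{2,j}$. By Theorem 2, $\hat\alpha-\alpha^\star=O_{\mathbb P}(N^{-2})$. By symmetry, the bias coefficients of coordinates 2 and 3 coincide, so $\hat d_2-\hat d_3=o_{\mathbb P}(N^{-2})$.

The fitted means $\hat\alpha_{2,j}+\hat\pi_1\hat d_j$ and the fitted covariance $\hat\pi_1\hat\pi_2\hat d_2\hat d_3$ are the empirical ones. Their errors are thus $O_{\mathbb P}(n^{-1/2})$. It follows that $\hat d_j=1/4+o_{\mathbb P}(N^{-2})$ and
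$$
\hat\alpha_{k,j}-\alpha^\star_{k,j}=-\tfrac14(\hat\pi_1-\tfrac12)+o_{\mathbb P}(N^{-2}).
$$

By Bernstein's inequality, $n_y/N\to1$ and $f_y$ tends to its mean, in probability and uniformly in $y$. So the gradient of $\Psi$ between $\alpha^\star$ and $\hat\alpha$ converges to a constant. With (15), there is a constant $c_1$ such that
$$
0=N^2\Psi(\alpha^\star)+c_1\,b_2/M^2+o_{\mathbb P}(1).\tag{16}
$$

*Step 3: the mean of $\chi$.* At $\alpha^\star$, only the count $U_2+U_3\in\{0,1,2\}$ matters. On these three points,
$$
Q_1=(1,6,9)/16,\qquad Q_2=(4,8,4)/16 .
$$
Both are orthogonal to $(3,-2,1)$.

Consider a bin with true posterior $p=1/2\pm\eta$ and $N'$ observations. Expectations below are under $Q=Q^{(p)}$. Let $s=(Q_1-Q_2)/(\sigma Q)$, and let $W$ be a positive multiple of $(3,-2,1)$. Choose $\sigma>0$ and the multiple so that $\mathbb Es^2=\mathbb EW^2=1$. Then $\mathbb Es=\mathbb EW=\mathbb E[sW]=0$. Put
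$$
\mathsf a=\mathbb E[s^2W],\qquad\mathsf b=\mathbb E[sW^2].
$$

The residual $f/Q^{(\tilde p)}-1$ is orthogonal to $Q_1$ and $Q_2$, so it equals $\lambda W$ for some $\lambda$. With $\epsilon=\sigma(\tilde p-p)$, this reads
$$
f=Q\,(1+\epsilon s)(1+\lambda W).
$$
Put $\zeta=\epsilon\lambda$. The sample means of $s$ and $W$ are then $\bar s=\epsilon+\mathsf a\zeta$ and $\bar W=\lambda+\mathsf b\zeta$.

Thus $\zeta=(\bar s-\mathsf a\zeta)(\bar W-\mathsf b\zeta)$. With $\Sigma=\mathsf b\bar s+\mathsf a\bar W$, this gives
$$
\zeta=\bar s\bar W(1-\Sigma+\Sigma^2)+\mathsf{ab}\,\bar s^2\bar W^2+O(|\bar s|^5+|\bar W|^5).
$$
The required moments are
$$
\mathbb E\bar s\bar W=0,\quad\mathbb E\bar s^2\bar W=\frac{\mathsf a}{N'^2},\quad\mathbb E\bar s\bar W^2=\frac{\mathsf b}{N'^2},\quad\mathbb E\bar s^2\bar W^2=\frac1{N'^2}+O(N'^{-3}).
$$
The moments $\mathbb E\bar s^3\bar W$ and $\mathbb E\bar s\bar W^3$ are $O(N'^{-3})$.

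Outside an event of exponentially small probability, $f$ lies in the neighborhood where these formulas hold. Hence
$$
\mathbb E\zeta=\frac{(-2+2+1)\,\mathsf{ab}+o(1)}{N'^2},\qquad\mathbb E\lambda=\frac{-\mathsf a\mathsf b^2+o(1)}{N'^2}.
$$
Since $\chi=(p-\frac12+\epsilon/\sigma)\lambda W(2)$, we obtain
$$
N'^2\,\mathbb E\chi\to c(p):=W(2)\,\mathsf{ab}\,\Big(\frac1\sigma-\big(p-\tfrac12\big)\mathsf b\Big).
$$

At $p=1/2$ we have $Q=(5,14,13)/32$ and $Q_1-Q_2=(-3,-2,5)/16$. Up to positive factors,
$$
\mathsf a\propto\tfrac{27}5-\tfrac8{14}+\tfrac{25}{13}>0,\qquad\mathsf b\propto-27-8+5<0 .
$$
Thus $c(1/2)\ne0$. By continuity, $c_0=\frac12\{c(\frac12+\eta)+c(\frac12-\eta)\}$ is nonzero for small $\eta$.

*Step 4: conclusion.* Given the counts $n_y$, the terms of $\Psi(\alpha^\star)$ are independent, and their sum has variance $O(1/n)=o(N^{-4})$. Therefore $N^2\Psi(\alpha^\star)\to c_0$ in probability. Equation (16) forces $c_1\ne0$ and $b_2/M^2\to-c_0/c_1\ne0$. ∎

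**Proof of Theorem 5.**

*Part 1.* The bounded functions $e_{k,1}$ of Appendix A show that the true components are separated in $\ell^1$. By Theorem 1, all the labelings therefore agree with probability tending to one.

The $c_l$ are the Lagrange weights for extrapolation to zero from the nodes $1/m_l$. They are bounded, they sum to one, and $\sum_lc_lm_l^{-t}=0$ for $1\le t<R$.

Apply Theorem 2 to each subsample. For each target $\pi_k^\star$, the linear term of $\bar\pi_k^{(l)}$ is $n^{-1}\sum_{i\le n}\varphi_n(X^{(i)})+O(1/n)$. The terms $b_t$ cancel, and $(M/n)^R\le n^{-\kappa R}=o(n^{-1/2})$. Hence
$$
\hat\pi_k^{\rm jack}-\pi_k^\star=\frac1n\sum_{i=1}^n\varphi_n(X^{(i)})+o_{\mathbb P}(n^{-1/2}).
$$
This holds along every sequence of admissible laws, which gives the uniform rate. Efficiency follows from the convergence of $\varphi_n$ shown in the proof of Theorem 3.

*Part 2.* We use the second moment method for sparse tables, as in Paninski (2008). Let $\pi_1\in\{1/2,1/3\}$. Choose $z_1,z_2$ with $\sum_k\pi_kz_k=0$ and $\sum_k\pi_kz_k^2=1/4$.

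Let $\sigma_1,\sigma_2,\sigma_3$ be independent and uniform among the sign vectors in $\{\pm1\}^M$ with sum zero. Put
$$
\psi_{k,j}(y)=\big(1+z_k\sigma_j(y)\big)/M .
$$
These laws have uniform marginals and satisfy Assumption 1 with an absolute constant $\kappa$. Their density with respect to the uniform law is
$$
1+\tfrac14\sum_{j<l}\sigma_j\sigma_l+\Big(\sum_k\pi_kz_k^3\Big)\sigma_1\sigma_2\sigma_3 .
$$

Let $\sigma'$ be an independent copy of $\sigma$, and put $O_j=M^{-1}\sum_y\sigma_j(y)\sigma_j'(y)$. Under the uniform law, the inner product of the two densities is at most $\exp(C\sum_jO_j^2)$. Hoeffding's inequality for sampling without replacement gives $\mathbb P(|O_j|>t)\le2e^{-Mt^2/4}$.

The likelihood ratio of the sample, averaged over $\sigma$, thus has second moment at most $\mathbb E\exp(Cn\sum_jO_j^2)$. This tends to one when $n/M\to0$.

For both values of $\pi_1$, the averaged law of the sample therefore approaches the uniform law in total variation. No estimator can be consistent under both. ∎
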